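# Streaming over Multi-hop Relay Networks with Burst and Arbitrary Erasures: Capacity for Identical Links and a Converse for Mixed Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source streams messages through $L$ relays, and each message must reach the destination within $T$ time slots. In every window of $T+1$ slots, link $j$ erases either at most $N_j$ arbitrary packets or one burst of at most $B_j$ packets. For $N_j=B_j$, Domanovitz et al. showed that state-dependent relays approach the rate of the weakest link, computed as if each other link $l$ were a pure delay of $B_l$ slots. We study how far this result extends.

For identical links, we prove that the capacity is $\frac{T-LB-N+1}{T-(L-1)B-N+1}$ for all $L$, all $1\le N\le B$ and all $T\ge (L+1)B$. The weakest-link rate can also be approached whenever all $B_j$ are equal, all $B_j-N_j$ are equal, or all $N_j=1$.

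It cannot be approached on every chain. Consider a link with bursts of length $B$ followed by a link with $N<B$ arbitrary erasures. For $B\le T-N<NB$, we prove that the capacity is strictly below the rate of the first link, even when that link is the weaker one. This converse allows nonlinear and state-dependent codes. The two rates coincide once $T-N\ge B+(N+1)B^2/(B-N)$.

## I. Introduction

Interactive applications need every packet within a fixed deadline. Their traffic usually crosses several links, and losses on a link may be isolated or may come in bursts.

For a single link, the best rate is known. Martinian and Sundberg [2] treated bursts. Badr et al. [3] introduced the sliding-window channel with either a burst or a few arbitrary erasures and gave an upper bound, which was attained in [4], [5], [6].

Fong et al. [7] studied one relay with arbitrary erasures. Domanovitz, Khisti, Tan, Zhu and Apostolopoulos [1] extended their rate to any number of relays. In the scheme of [1], each relay reorders the symbols of an MDS codeword according to the erasures it has seen, and announces the order in a header. Each hop then adds only its erasure count to the delay, and the remaining delay is available to all hops at once. The extension to links with bursts was left open in [1].

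Later work on bursts concerns a single relay. Singhvi, Gayathri and Kumar [9] attained the analogous rate when $N_1=N_2$ or $B_1=B_2$, under a divisibility condition on $T$. For burst-only links, Ramkumar, Vajha and Krishnan [10] approached it with a state-dependent relay when $B_1=B_2$. State-independent codes for further ranges of unequal bursts appear in [11], [12]. Reference [12] also points to recent work on adaptive relaying of bursts that we have not seen, so we claim no priority for one relay with bursts only.

In this paper we treat any number of relays and both types of erasures, with no divisibility condition. The difficulty is that the symbols of an optimal burst code have different deadlines, so they are not interchangeable as those of an MDS code are. We construct a code for every feasible order in which a relay may learn them. We also prove that the weakest-link rate is unattainable by any code on some mixed chains.

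The rest of this section gives the model, the results and an example. Section II proves the upper bounds, and Section III presents the coding scheme. Section IV treats two mixed links with a long deadline.

### A. Network Model

The nodes are the source $r_0$, the relays $r_1,\dots,r_L$ and the destination $r_{L+1}$. Link $j$ joins $r_{j-1}$ to $r_j$ and has parameters $1\le N_j\le B_j$.

In slot $i\ge0$ the source obtains a message $\mathbf s_i\in\mathbb F^k$, and link $j$ carries one packet in $\mathbb F^{n_j}$, which is either received or erased. As in [1], a relay may use a packet in the slot in which it arrives, and there is no feedback.

An erasure set on link $j$ is *admissible* if its intersection with every window of $T+1$ slots either has at most $N_j$ elements or is an interval of at most $B_j$ slots. The sliding-window model of [1] is the case $N_j=B_j$. A burst-only link has $N_j=1$.

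### B. Standard Definitions and Known Results

**Definition 1.** A *streaming code* consists of causal encoding functions at $r_0,\dots,r_L$ and decoding functions at $r_{L+1}$ that recover every $\mathbf s_i$ by slot $i+T$, for all messages and all admissible erasure sets. Its rate is $k/\max_j n_j$. The *capacity* $C$ is the supremum of the rates over all finite fields and packet sizes.

These functions may be nonlinear and time-varying. A relay's output may depend on the erasures it has seen.

**Theorem 1** ([3], [4], [5]). *For a single link with parameters $N\le B$, delay $D\ge B$ and window length at least $D+1$, the capacity is $(D-N+1)/(D-N+1+B)$.*

If $T<\sum_jB_j$, consecutive bursts on consecutive links force $C=0$. We therefore assume throughout that
$$\tau\triangleq T-\sum_{j=1}^{L+1}B_j\ge0 .$$
Put
$$b_j=B_j-N_j+1,\qquad R_j=\frac{\tau+b_j}{\tau+b_j+B_j},\qquad R^\star=\min_jR_j .$$
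Thus $R_j$ is the capacity of link $j$ alone with delay $T-\sum_{l\ne j}B_l$. We call $R^\star$ the *weakest-link rate*.

The scheme of [1] shows that $C\ge R^\star$ when $N_j=B_j$ for all $j$. In general $R^\star$ is not an upper bound: Facenda et al. [8] exceed it with a state-dependent relay when the second link is the weaker one.

We write $[a,a']$ for an interval of integers and $x^+=\max\{x,0\}$.

### C. Main Results

We begin with the upper bounds. Part (a) is the standard first-link argument of [7], [1], [9]. Part (b) is the new converse.

**Theorem 2.** *Let $D=\tau+B_1$.*

*(a) On every chain, $C\le R_1$.*

*(b) Suppose $L\ge1$ and $N_2=B_2=N<B=B_1$. Then, for every integer $m$ with $1\le m\le B-N$,*
$$C\le\frac{D-m+\dfrac{m(m+1)}{2(N+1)}}{D-m+B}.\tag{1}$$

The next theorem gives an achievable rate for every chain.

**Theorem 3.** *For every integer $c$ with $1\le c\le\max_jb_j$,*
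$$C\ge\min_j\ \max\left\{\frac{\tau+c}{\tau+c+B_j+N_j(c-b_j)^+},\ \frac{b_j}{b_j+B_j}\right\}.\tag{2}$$
*For any prime power $q>T$, this rate is approached over $\mathbb F_{q^2}$ by explicit codes with a fixed header and growing packet size.*

**Corollary 1.** *Suppose that all $B_j-N_j$ are equal, or all $B_j$ are equal, or all $N_j=1$. Then $C\ge R^\star$, with equality if $R_1=R^\star$. In particular, for identical links with parameters $(N,B)$,*
$$C=\frac{T-LB-N+1}{T-(L-1)B-N+1}.$$
*On every chain, $1/C-1<2\,(1/R^\star-1)$.*

For example, five links with $(N,B)=(2,6)$ and $T=35$ have capacity $5/8$. Applying [1] with six arbitrary erasures per link gives $1/2$. Dividing the delay among the links and decoding whole messages at each relay also gives $1/2$.

By the *mixed pair* we mean the network with $L=1$, $(N_1,B_1)=(1,B)$ and $N_2=B_2=N<B$. For this network $D=T-N$ and $R_1=D/(D+B)$.

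**Corollary 2.** *For the mixed pair:*

*(a) If $D<NB$, then $C<R_1$. In particular, $C<R^\star$ whenever $\frac{B(B-1)}{B-N}\le D<NB$.*

*(b) If $B\ge2N$ and $C\ge R$ for some $0<R<1$, then*
$$D\ge\frac{BR}{1-R}+\frac{(N+1)(1-R)-1}{2}.$$

For $B=4$, $N=2$ and $T=8$, we have $R_1=R_2=3/5$, whereas (1) gives $C\le16/27$. The additional delay can be arbitrarily large. For $B=2N$ we have $R^\star=2/3$ at $T=5N$, but $C\ge 2/3$ requires $T\ge5N+(N-2)/6$.

**Theorem 4.** *For the mixed pair, $C=R_1$ whenever*
$$D\ge B+\frac{(N+1)B^2}{B-N}.$$

The ratio of this threshold to $NB$ tends to one as $N\to\infty$ and $B/N\to\infty$. In that regime, the range $D<NB$ in Corollary 2(a) is asymptotically sharp.

### D. Motivating Example

Take identical links with $N=1$ and $B=2$, and let $T=2(L+1)+1$. The target rate is $3/5$.

Consider three source symbols $u_0,u_1,u_2$, generated in consecutive slots. Each node sends five symbols about them, one per slot, starting two slots after its predecessor. The receiver must know one source symbol by position 2, two by position 3 and all three by position 4. In addition, it must know $u_0$ by position 3.

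Let $v,w$ denote $u_1,u_2$ in either order. Two codes suffice.

| Position | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Code A | $u_0$ | $v$ | $w$ | $u_0+w$ | $u_0+v+w$ |
| Code B | $v$ | $u_0$ | $w$ | $u_0$ | $u_0+v+w$ |

Both meet the requirements under every burst of length two. A node uses Code A if it knows $u_0$ when it starts, and Code B otherwise. The process can therefore continue over any number of links.

Suppose that positions 0 and 1 of Code A are erased. The relay learns $w,u_0,v$ in that order. If it sent them in this order and kept the checks of Code A, another burst at positions 0 and 1 would leave only $v$ and $u_0+w$. The checks must therefore depend on the order.

## II. Proof of the Upper Bounds

**Lemma 1.** *In every streaming code, node $r_j$, $j\geq1$, can recover $\mathbf s_i$ by slot $t_j=i+T-\sum_{l>j}B_l$.*

*Proof.* This holds for $j=L+1$. Suppose it holds for $j+1$, and let link $j+1$ erase exactly $[t_j+1,t_{j+1}]$. Everything that $r_{j+1}$ receives by slot $t_{j+1}$ was then computed at $r_j$ by slot $t_j$. Hence $r_j$ can run the decoder of $r_{j+1}$ at that time. ∎

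*Proof of Theorem 2(a).* By Lemma 1, the source encoder is a code for link 1 alone with delay $D\le T$. Apply Theorem 1. ∎

For part (b), fix a code and put $n=\max_jn_j$. Let the messages be independent and uniform, and measure entropy in units of $\log|\mathbb F|$. Write $\mathbf x_t$ for the source packets and define
$$G_i(e,\sigma)=H\big(\mathbf s_i\mid \mathbf s_{<i},\ \mathbf x_{[i+e,\ i+D-\sigma]}\big).$$
This measures how much of $\mathbf s_i$ is still unknown $\sigma$ slots before its deadline at $r_1$, after a burst of length $e$. The second link limits this quantity.

**Lemma 2.** *Under the assumptions of Theorem 2(b), for $1\le e\le B-N$, $1\le\sigma\le D$ and $t\ge0$,*
$$\sum_{i=t}^{t+N}G_i(e,\sigma)\le\sigma n .$$

*Proof.* Let link 1 erase exactly $[t,t+B-1]$, and let $\mathbf z_s$ be the resulting packets of $r_1$. They do not depend on the erasures of link 2.

Let $\mathcal F_i$ consist of $\mathbf s_{<i}$ and the unerased packets $\mathbf x_s$ with $s\le i+D-\sigma$. Take $t\le i\le t+N$. The packets before the burst are functions of $\mathbf s_{<i}$, and those after it have $s\ge t+B\ge i+e$. Therefore
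$$G_i(e,\sigma)\le H(\mathbf s_i\mid\mathcal F_i).$$

The set $\Theta=[t+N+D-\sigma+1,\ t+N+D]$ has $\sigma$ slots. It lies inside $W_i=[i+D-\sigma+1,\ i+D+N]$, which has $\sigma+N$ slots. Link 2 may therefore erase exactly $W_i\setminus\Theta$.

By Lemma 1, node $r_2$ still recovers $\mathbf s_i$ by slot $i+D+N$. The packets sent by $r_1$ before $W_i$ are functions of $\mathcal F_i$, so $\mathbf s_i$ is a function of $(\mathcal F_i,\mathbf z_\Theta)$. Since $\mathcal F_{i+1}$ determines both $\mathcal F_i$ and $\mathbf s_i$,
$$H(\mathbf s_i\mid\mathcal F_i)=I(\mathbf s_i;\mathbf z_\Theta\mid\mathcal F_i)\le H(\mathbf z_\Theta\mid\mathcal F_i)-H(\mathbf z_\Theta\mid\mathcal F_{i+1}).$$
The sum over $i$ telescopes to at most $H(\mathbf z_\Theta)\le\sigma n$. ∎

*Proof of Theorem 2(b).* Put $\rho=D-m$. For $t\ge B$, let
$$\Lambda_t=H\big(\mathbf x_{[t-B,\,t-1]}\mid \mathbf x_{<t-B},\ \mathbf x_{[t,\,t+\rho-1]}\big).$$
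Let $\overline\Lambda$ be the upper limit of the time averages of $\Lambda_t$.

We first bound $\overline\Lambda$ from below. Put $h(t)=H(\mathbf x_{<t})$. Causality and Lemma 1 give $(t-D)k\le h(t)\le tk$. Also,
$$\Lambda_t\ge h(t+\rho)-h(t-B)-\rho n .$$
The bounded terms $h(t)-tk$ telescope when we average, so
$$\overline\Lambda\ge(B+\rho)k-\rho n.\tag{3}$$

For the upper bound, apply Lemma 1 with the burst $[t-B,t-1]$. The conditioning variables in $\Lambda_t$ determine every $\mathbf s_i$ with $i+D\le t+\rho-1$, that is, with $i<t-m$. The erased packets are functions of $\mathbf s_{<t}$. Hence, by the chain rule,
$$\Lambda_t\le\sum_{e=1}^mH\big(\mathbf s_{t-e}\mid\mathbf s_{<t-e},\ \mathbf x_{[t,\,t+\rho-1]}\big)=\sum_{e=1}^mG_{t-e}(e,\,m+1-e).$$
Since $m\le B-N$, Lemma 2 applies to every term. It gives
$$\overline\Lambda\le\sum_{\sigma=1}^m\frac{\sigma n}{N+1}=\frac{m(m+1)}{2(N+1)}\,n.\tag{4}$$
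Combining (3) and (4) proves (1). ∎

*Proof of Corollary 2.* For $m=1$, the right side of (1) is less than $D/(D+B)$ exactly when $D<NB$. Moreover, $R_1\le R_2$ is equivalent to $ND\le B(D-B+1)$. This proves (a).

For (b), put $x=(N+1)(1-R)$ and $m=\lfloor x\rfloor\le N\le B-N$. Inequality (1) also holds for $m=0$, by Theorem 2(a). Rearranging it gives
$$D\ge\frac{BR}{1-R}+m-\frac{m(m+1)}{2x}.$$
The last two terms sum to at least $(x-1)/2$, because $(x-m)^2\le x-m$. ∎

## III. State-Dependent Coding Scheme

As in [1], we code each diagonal separately, delay each node by a fixed amount and attach headers. We first build a block code for any feasible assignment of deadlines. We then show that every relay can produce such an assignment.

### A. Checks for prescribed deadlines

In the following definition, $t$ stands for the starting position of a burst. The interval $J(\xi)$ stands for the set of bursts that erase $\xi$.

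**Definition 2.** A *track system of order $b$* on a finite interval $I$ consists of finitely many *data items* and $b$ *checks* $\zeta_0,\dots,\zeta_{b-1}$. Each of these items $\xi$ has a nonempty interval $J(\xi)\subseteq I$, and we say that $t$ *hits* $\xi$ if $t\in J(\xi)$. Each data item has a *level* in $[0,b-1]$. We require the following.

1. The items are partitioned into $b$ *tracks*. The intervals of each track partition $I$, and the last of them belongs to a check.
2. $J(\zeta_0)\supseteq J(\zeta_1)\supseteq\dots\supseteq J(\zeta_{b-1})$.
3. Each level below $b-1$ is used at most once. The interval of a data item of level $i$ is disjoint from $J(\zeta_i)$.

**Lemma 3.** *Every track system has sets $A_0,\dots,A_{b-1}$ of data items with these properties.*

*(a) $A_i$ contains every data item of level at most $i$.*

*(b) Let $S$ be a nonempty set of data items, all hit by some $t\in I$, and let $\lambda$ be their smallest level. Then there is an $i\le\lambda$ such that $t$ does not hit $\zeta_i$ and $|A_i\cap S|=1$.*

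*Proof.* We use induction on $b$. For $b=1$, let $A_0$ contain all data items. Each $t$ hits exactly one item, so (b) holds.

Let $b\ge2$ and write $J(\zeta_0)=[\theta,\max I]$. Let $\mathcal T$ be the track of the level-0 item if there is one, and the track of $\zeta_0$ otherwise. Let $A_0$ consist of the items of $\mathcal T$ hit by some $t<\theta$. By condition 2, these are data items. By condition 3, they include the level-0 item, if there is one.

Form a smaller system as follows. Delete $\zeta_0$. Intersect the intervals of $\mathcal T$ with $[\theta,\max I]$, and delete the items whose intervals become empty. This removes any level-0 item.

If $\zeta_0$ was in $\mathcal T$, that track disappears. Otherwise, the remainder of $\mathcal T$ covers exactly $J(\zeta_0)$, and we append it to the track from which $\zeta_0$ was removed. By condition 2, the intervals of the other checks are unchanged.

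The result is a track system of order $b-1$, with checks and levels numbered $1,\dots,b-1$. Take its sets from the induction hypothesis and add all deleted data items to each. This defines $A_1,\dots,A_{b-1}$, and (a) holds.

To prove (b), suppose first that $t<\theta$ and $S$ meets $\mathcal T$. Then $t$ does not hit $\zeta_0$, and $A_0\cap S$ consists of the unique item of $\mathcal T$ hit by $t$. So $i=0$ works.

In every other case, all items of $S$ survive and are still hit by $t$ in the smaller system. The induction hypothesis supplies $i$. The added items do not change $A_i\cap S$. ∎

### B. A block code for burst and arbitrary erasures

Fix $1\le N\le B$ and $k\ge1$, and put $b=B-N+1$ and $M=k+N-1$. Call a set $E$ of positions *basic* if $|E|\le N$ or $E$ lies within $B$ consecutive positions.

The banded MDS part of the next code, and its use of a quadratic field extension, follow Domanovitz, Fong and Khisti [6]. Lemma 3 allows the urgent symbols to occupy any feasible positions.

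**Lemma 4.** *Let $q>M$ be a prime power. Let $\ell:[0,k-1]\to[0,b-1]$ take each value below $b-1$ at most once and satisfy $p+b\le k+\ell(p)$ for all $p$. There is a linear map $(y_0,\dots,y_{k-1})\mapsto(x_0,\dots,x_{k+B-1})$ over $\mathbb F_{q^2}$ with these properties.*

*(a) The symbols $x_0,\dots,x_{M-1}$ do not depend on $\ell$. For $p<k$, the prefixes $(x_0,\dots,x_p)$ and $(y_0,\dots,y_p)$ determine each other.*

*(b) Let $E$ be basic, let $y\ne0$, and put $\lambda=\min\{\ell(p):y_p\ne0\}$. Then $x_t\ne0$ for some $t\notin E$ with $t\le M+\lambda$.*

By linearity, (b) says that each $y_p$ is determined by the unerased symbols up to position $M+\ell(p)$.

*Proof.* Take $I=[0,k]$, data items $0,\dots,k-1$ with levels $\ell$, and checks $\zeta_i=k+i$. Give item $p$ the interval $[p-b+1,p]\cap I$, and use the residue classes modulo $b$ as tracks. This is a track system, in which $t$ hits exactly the items in $[t,t+b-1]$. Let $A_i$ be the sets of Lemma 3.

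Choose a primitive element $\alpha$ of $\mathbb F_q$ and an element $\omega\in\mathbb F_{q^2}\setminus\mathbb F_q$. Put $y(X)=\sum_py_pX^p$ and $g(X)=\prod_{e=0}^{N-2}(X-\alpha^e)$, with $g=1$ if $N=1$. Define
$$\sum_{t=0}^{M-1}x_tX^t=g(X)y(X),\qquad x_{M+i}=\sum_{p\in A_i}\gamma_{i,p}\,y_p\quad(0\le i<b-1),\qquad x_{M+b-1}=y(\alpha^{N-1}),$$
where $\gamma_{i,p}=\omega$ if $\ell(p)=i$ and $\gamma_{i,p}=1$ otherwise.

Since $A_{b-1}$ contains all data items, every $x_{M+i}$ has nonzero coefficients exactly on $A_i$. Part (a) holds because $g(0)\ne0$. For (b), we may assume that the support of $gy$ lies in $E$, since otherwise there is nothing to prove.

*Case 1: $E\subseteq[t,t+B-1]$ with $t\ge0$.* Comparing the lowest and highest terms of $gy$ shows that the support $S$ of $y$ lies in $[t,t+b-1]$. In particular, $t<k$. Lemma 3 gives an $i\le\lambda$ with $k+i\ge t+b$ and $|A_i\cap S|=1$. Then $x_{M+i}\ne0$, and $M+i\ge t+B$ lies outside $E$.

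*Case 2: $|E|\le N$.* The elements $\alpha^0,\dots,\alpha^{M-1}$ are distinct. By the Vandermonde determinant, a nonzero polynomial of degree below $M$ that vanishes at $\alpha^0,\dots,\alpha^{e-1}$ has at least $e+1$ terms. Hence $gy$ has exactly $N$ terms, and no position from $M$ onward is erased.

The vectors $y'$ for which $gy'$ is supported on $E$ form a space defined by equations over $\mathbb F_q$. It has dimension one, since two independent solutions would combine to give fewer than $N$ terms. After scaling, we may therefore assume $y\in\mathbb F_q^k$.

If $\lambda<b-1$, let $p$ be the unique index of level $\lambda$. Then $y_p\neq0$ and $p\in A_\lambda$, so $x_{M+\lambda}\in\omega y_p+\mathbb F_q$ is nonzero.

If $\lambda=b-1$, then $x_{M+\lambda}=y(\alpha^{N-1})\ne0$, because otherwise $gy$ would have at least $N+1$ terms. ∎

### C. The order of transmission at a relay

Fix $c$ and $q$ as in Theorem 3, and put $k=\tau+c$. Diagonal $i$ consists of the symbols $u_v=s_{i+v}[v]$ for $0\le v<k$. Messages at negative times are zero, and packets at negative times are regarded as received.

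We identify each symbol of a diagonal with a linear form in $u_0,\dots,u_{k-1}$. Its header is its coefficient vector. Put
$$U_v=\operatorname{span}(u_0,\dots,u_v),\qquad \delta(v)=\min\{\tau+v,\ k-1\},\qquad \Sigma_j=B_1+\dots+B_j .$$
Here $U_{-1}=0$, $\Sigma_0=0$, and $U_v$ is the whole space for $v\ge k-1$.

For diagonal $i$, *local time* $p$ at node $r_j$ means slot $i+\Sigma_j+p$. Let $K_p$ be the span of the forms that the node has obtained by then.

**Definition 3.** Node $r_j$ is *on schedule* if, for every diagonal and all $p,v\in[0,k-1]$,
$$\dim K_p\ge p+1,\qquad U_v\subseteq K_{\delta(v)},\qquad K_p\subseteq U_{p+\Sigma_j}.\tag{5}$$

The third condition is causality. The source is on schedule, with $K_p=U_p$. If the destination is on schedule, it knows $s_{i+v}[v]$ by slot $i+\Sigma_{L+1}+\tau+v=i+v+T$, as required.

A node that is on schedule selects a basis by earliest deadline. At local time $p\in[0,k-1]$, put $Y_{p-1}=\operatorname{span}(y_0,\dots,y_{p-1})$. Let $\pi(p)$ be the smallest $v$ such that $U_v\cap K_p\not\subseteq Y_{p-1}$, and choose
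$$y_p\in (U_{\pi(p)}\cap K_p)\setminus Y_{p-1}$$
by a fixed rule. This is possible because $\dim K_p>p$. The source takes $y_p=u_p$.

**Lemma 5.** *If $r_j$ is on schedule, then $\pi$ is a permutation, $U_v=\operatorname{span}\{y_p:\pi(p)\le v\}$, and*
$$p\le\delta(\pi(p)),\qquad \pi(p)\le p+\Sigma_j .$$

*Proof.* By minimality, $y_p\notin U_{\pi(p)-1}$. Together with causality, this gives $\pi(p)\le p+\Sigma_j$.

Suppose that $\pi(p')=\pi(p)=v$ with $p'<p$. Then some $y_p-\beta y_{p'}$ lies in $U_{v-1}\cap K_p$ and outside $Y_{p-1}$, which contradicts minimality. So $\pi$ is a permutation, and the description of $U_v$ follows by counting dimensions.

It remains to show that $\pi^{-1}(v)\le\tau+v$. We use induction on $v$, and we may assume that $p=\tau+v\le k-1$. The induction hypothesis gives $U_{v-1}\subseteq Y_{p-1}$, and (5) gives $U_v\subseteq K_p$. If the value $v$ has not been used before time $p$, then $U_v\not\subseteq Y_{p-1}$, so $\pi(p)=v$. ∎

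### D. Crossing one link

**Lemma 6.** *If $r_{j-1}$ is on schedule, it can keep $r_j$ on schedule using $k+B_j+N_j(c-b_j)^+$ symbols per slot.*

*Proof.* Write $N,B,b$ for $N_j,B_j,b_j$. Position $t$ of a diagonal is sent at the sender's local time $t$, which is the receiver's local time $t-B$. Assign to $y_p$ the deadline
$$d(p)=B+\delta(\pi(p)).$$
Lemma 5 gives
$$p+B\le d(p)\le B+\tau+p+\Sigma_{j-1}\le p+T.\tag{6}$$
With $M=k+N-1$, we have
$$d(p)-M=b-1-(c-1-\pi(p))^+ .$$
Call $p$ *early* if this number is negative, that is, if $\pi(p)<c-b$. Set $\ell(p)=b-1$ for early $p$, and $\ell(p)=d(p)-M$ otherwise.

Each level below $b-1$ occurs at most once. The inequality $p+b\le k+\ell(p)$ follows from $p<k$ for early $p$, and from (6) for all other $p$.

The sender uses the code of Lemma 4; we check below that $M\le T<q$. The encoding is causal. The first $M$ symbols do not depend on $\ell$, and all of $\pi$ is known by position $k-1<M$.

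We claim that the receiver knows each $y_p$ by position $d(p)$. We also claim that the unerased symbols among $x_0,\dots,x_{k+B-1}$ determine the whole diagonal. Let $E$ be the set of erased positions.

*Case 1: $c\le b$.* No index is early, and $M\le\tau+B\le T$. The codeword may be longer than one window, so $E$ need not be basic.

Take any nonzero assignment of values to $y$. Let $p_0$ be its first nonzero index, and put $d=\min\{d(p):y_p\ne0\}$. By (6), $d\le p_0+T$, so $E\cap[p_0,d]$ is basic. Lemma 4(b) gives a nonzero $x_t$ with $t\le d$ and $t\notin E\cap[p_0,d]$. By Lemma 4(a), $t\ge p_0$, so $t\notin E$.

By linearity, each $y_p$ is determined by position $d(p)$. Both claims follow.

*Case 2: $c>b$.* Some link $l\ne j$ has $c\le b_l\le B_l$. Therefore $M<k+B\le T$, the codeword lies within one window, and $E$ is basic. Lemma 4 proves the second claim, and it proves the first for every index that is not early.

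For each early $p$, the sender also transmits a copy of $y_p$ at each of the $N$ positions in $[d(p)-N+1,d(p)]$. By (6), these positions exceed $p$. Suppose all the copies are erased. Then either $E$ consists of exactly these positions, or $E$ lies in a burst containing $d(p)\ge p+B$. In both cases $x_0,\dots,x_p$ are received, and they determine $y_p$. This proves the claims.

We now verify (5) at the receiver. The first claim and Lemma 5 give $U_v\subseteq K_{\delta(v)}$. By the second claim, the received $x_t$ span a space of dimension $k$. Only $k-1-p$ positions follow position $p+B$, so $\dim K_p\ge p+1$. Causality is preserved.

Finally, we count symbols. The copies occupy the positions $[B+\tau+v-N+1,\ B+\tau+v]$ for $0\le v<c-b$, regardless of $\pi$. Thus all diagonals use the same number of symbols at each position. The load per slot equals the total per diagonal, which is $k+B+N(c-b)^+$. ∎

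### E. The achievable rate

*Proof of Theorem 3.* Lemma 6 gives the first rate in (2) on any link, apart from headers.

For the second rate, apply the construction to a single link with delay $B_j$ and $c=b_j$. This gives a point-to-point code of rate $b_j/(b_j+B_j)$. It needs no header, because the source's order is fixed. An erasure set that is admissible for windows of length $T+1$ is also admissible for shorter windows, so this code works on link $j$.

In each slot, $r_{j-1}$ selects $k$ basis symbols, one from each of $k$ diagonals. It may treat these symbols and their headers as one message for the point-to-point code. Then $r_j$ obtains $y_0,\dots,y_p$ by its own local time $p$. By Lemma 5, it is on schedule.

Choose the better method on each link. By induction, the destination is on schedule.

Now replace every source symbol by a vector of $\kappa$ field elements, with $\kappa+k$ divisible by all $b_j$. Each header still has $k$ elements. The rate is the right side of (2) multiplied by $\kappa/(\kappa+k)$. Let $\kappa\to\infty$. ∎

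*Proof of Corollary 1.* If all $b_j$ are equal, take $c=b_1$. If all $B_j$ are equal, take $c=\min_jb_j$. If all $N_j=1$, take $c=\max_jB_j$, so that $B_j+N_j(c-b_j)^+=c$ on every link. In each case the first term in (2) is at least $R^\star$ for all $j$. The equality statements follow from Theorem 2(a).

On an arbitrary chain, $c=1$ gives
$$\frac1C-1\le\max_j\frac{B_j}{\max\{\tau+1,b_j\}}<2\max_j\frac{B_j}{\tau+b_j}=2\Big(\frac1{R^\star}-1\Big).\qquad∎$$

## IV. The Mixed Pair with a Long Deadline

To prove Theorem 4, the relay treats erased and unerased messages differently, as in [8]. It divides its remaining space equally among the active unerased messages, in the manner of Leong and Ho [13].

*Proof of Theorem 4.* The source uses the code of Section III with $c=B$, so $k=D$ and $n=D+B$. Since $N_1=1$, this code is systematic.

Call message $i$ *late* if link 1 erases packet $i$. All other messages reach the relay immediately. By (5), the relay knows $s_i[v]$ with delay at most
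$$\min\{D,\ D+B-1-v\}.$$
A late message therefore supplies one symbol at each of the delays $B,\dots,D-1$, and its other $B$ symbols at delay $D$.

The *age* of message $i$ in slot $s$ is $s-i$. A message is *active* at ages $0,\dots,T$, where $T=D+N$. Link 2 erases at most $N$ of the slots in which a given message is active.

*Late messages.* The relay forwards the first $D-B$ symbols one at a time, at ages $B,\dots,D-1$. It sends $N$ MDS parity symbols for them, one at each of the ages $D,\dots,D+N-1$. It also sends all of the other $B$ symbols at each of the ages $D,\dots,D+N$. Thus every late message is recovered in time.

In slot $s$, let $\nu_s\le B$ be the number of active late messages. Let $\mu_s\le N+1$ be the number of them with age at least $D$. They use at most $\nu_s+B\mu_s$ symbols. This is at most $n$, because the hypothesis implies $D\ge(N+1)B$.

*Other messages.* Each of the other $T+1-\nu_s$ active messages is given
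$$w_s=\frac{n-\nu_s-B\mu_s}{T+1-\nu_s}\ge\frac{n}{T+1}-\frac{B\mu_s}{T+1-B}$$
symbols. The inequality uses $n\ge T+1$.

To realize fractional shares, split each symbol into $P=(T+1)!$ pieces. Encode the $DP$ pieces of the message with a Reed–Solomon code of length $nP(T+1)$, over a sufficiently large field. In slot $s$, send its next $w_sP$ coded pieces.

Any $T+1$ consecutive messages include at most $B$ late ones. Applying this to each of the ages $D,\dots,D+N$ shows that $\sum_s\mu_s\le(N+1)B$ over any $T+1$ consecutive slots.

At least $D+1$ of a message's active slots are unerased. Hence the number of symbols received for it is at least
$$\frac{(D+1)n}{T+1}-\frac{(N+1)B^2}{T+1-B}=D+\frac{D(B-N)+B}{T+1}-\frac{(N+1)B^2}{T+1-B}.$$
This is at least $D$, because
$$\frac{D(T+1-B)}{T+1}\,(B-N)\ge(D-B)(B-N)\ge(N+1)B^2 .$$
So these messages are also recovered in time.

A header listing the erasures of link 1 in the last $2T+1$ slots identifies every piece in a packet. Its cost vanishes when the pieces are replaced by long vectors. Thus $C\ge D/(D+B)=R_1$, and Theorem 2(a) gives equality. ∎

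## V. Concluding Remarks

The sharing of coding delay in [1] extends to links with both bursts and arbitrary erasures. On a chain of identical links, each additional relay costs exactly $B$ slots and no capacity.

It does not extend to every chain. An optimal burst code releases part of each erased message only at its deadline, and a following link with arbitrary erasures may be unable to protect that part. On any chain, the optimal redundancy $1/C-1$ nevertheless stays below twice that of the weakest-link rate.

Three questions remain open. We have not determined the exact capacity of the mixed pair for $D<NB$. Our upper bounds need not be tight when a later link is the weakest. Finally, Corollary 1 does not cover equal $N_j>1$ with unequal $B_j$, where [9] attains $R^\star$ for one relay under a divisibility condition.
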